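# Estimation of Copulae From Comparisons of Nearby Periods With Application to Credit Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks what can be learned about the copula of i.i.d. asset returns with continuous marginals when each return is only reported as higher or lower than the returns of the same asset in the $L$ preceding periods. We show that $L=1$ already identifies every copula in every dimension $d$. We then study the minimax error for a joint default probability estimated from $n$ periods. For fixed $L$ and $2\le d\le 2L$ it has the exact order $\log\log n/\log n$. For fixed $L$ and a class of bivariate elliptical copulas with generators between two fixed envelopes, it is $(\log n)^{-3/2}$ up to a power of $\log\log n$, at equal default probabilities below $1/2$. If $L$ may grow, the error over all copulas of a fixed dimension is $1/L+1/\sqrt n$ up to logarithmic factors. In particular, a window of $\sqrt{n\log n}$ periods gives the same rate as complete data.

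Mathematics Subject Classification: 62H05, 62G05, 62C20, 91G40

Keywords: copula estimation, elliptical copula, minimax rate, portfolio credit risk, signs of differences

## 1 Introduction

Structural credit risk models derive the dependence between defaults from the dependence between asset returns. If obligor $j$ defaults when its return falls below the $p_j$-quantile, the probability that $d$ obligors default together is $C(p_1,\dots,p_d)$, where $C$ is the copula of the returns. The returns themselves are rarely observable. For this reason Kostadinov [16], formula (6.4), assumes that for each obligor one only learns which of any two periods was the better one. He calibrates the loadings of an elliptical factor model from these signs.

The full array of signs is equivalent to the ranks, and it contains comparisons between arbitrarily distant periods. A business survey or a periodic credit review will rather compare the present with the recent past. This suggests the following problem: *if only periods at distance at most $L$ are compared, is the copula still determined, and how well can it be estimated?*

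The existing theory uses complete rankings. A bivariate copula is determined by the laws of the rankings of samples of all sizes, see Hoppen et al. [13] and the surveys [5, 12]. Collet [7] and Baringhaus and Grübel [3] base inference on rankings of subsamples. The methods for elliptical copulas in Klüppelberg et al. [15], Krajina [17] and Derumigny and Fermanian [8] use the ranks in the whole sample. Comparisons of nearby periods have long served to test and measure dependence, see Moore and Wallis [20], Goodman and Grunfeld [11] and the work on ordinal patterns [21, 22]. We know of no earlier result on recovering the copula from them.

Section 2 sets up the model. In Section 3 we prove that the ups and downs between consecutive periods determine an arbitrary copula in any dimension. This strengthens the uniqueness theorem for complete rankings. In Section 4 we find the exact minimax rate for a fixed window with $2L\ge d$. Section 5 treats long windows. The rank of a return within its window locates its quantile level only up to an error of order $L^{-1/2}$. We reduce this to $\sqrt{\log L}/L+n^{-1/2}$ by combining overlapping windows, and show that the resulting copula estimator is optimal up to logarithms. Section 6 returns to the elliptical credit model.

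## 2 Model and preliminary results

Let $Y^{(k)}=(Y^{(k)}_1,\dots,Y^{(k)}_d)$, $k=1,\dots,n$, be i.i.d. with $d\ge2$, continuous marginals $F_j$ and copula $C$. We also write $C$ for the corresponding probability measure.

**Definition 2.1.** *The* signs with window $L$ *are*
$$S_j^{(k,s)}=\operatorname{sign}[Y_j^{(k)}-Y_j^{(s)}],\qquad j=1,\dots,d,\quad 0<k-s\le L .$$
*A* pattern of length $M$ *is a possible value of these signs, without ties, for one coordinate and $M$ consecutive periods.*

There are at most $(L+1)^M$ such patterns. The signs are a.s. unchanged if $Y_j^{(k)}$ is replaced by $U_j^{(k)}=F_j(Y_j^{(k)})$, so we work with $U^{(k)}\sim C$. We fix $p\in(0,1)^d$ and define the minimax error over a class $\mathcal C$ of copulas by
$$r_n(L,\mathcal C)=\inf_{\widehat C}\ \sup_{C\in\mathcal C}E\,|\widehat C-C(p)|,$$
where $\widehat C$ runs over all functions of the signs. For the class of all copulas we write $r_n(L)$. The letter $c$ denotes positive constants that do not depend on $n$ and may change from line to line.

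We use two standard facts. First, an event concerning the signs of $m$ consecutive periods can be counted in disjoint stretches. This estimates its probability with mean absolute error at most $\lfloor n/m\rfloor^{-1/2}$. Second, let $P_n^\pm$ be the laws of the signs of $n$ periods under $C_\pm\in\mathcal C$, and let $\|\cdot\|$ be the $\ell^1$ norm. Le Cam's two-point bound (see [23], Chapter 2) gives
$$\|P_n^+-P_n^-\|\le1\quad\Longrightarrow\quad r_n(L,\mathcal C)\ge\tfrac14|C_+(p)-C_-(p)|. \tag{2.1}$$

In low dimensions the moments of $C$ can be read off from monotone runs.

**Lemma 2.2.** *Let $d\le2L$ and $0\le k_1,\dots,k_d\le m$. There is an event, determined by the signs of $2mL+1$ consecutive periods, whose probability under every copula is $E\prod_j U_j^{k_j}/k_j!$.*

*Proof.* Call the middle period $0$. Choose distinct pairs $(\sigma_j,r_j)\in\{-1,1\}\times\{1,\dots,L\}$. Require coordinate $j$ to decrease during the first $k_j$ steps along the periods $0,\ \sigma_jr_j,\ \sigma_j(r_j+L),\ \sigma_j(r_j+2L),\dots$. These $d$ sequences meet only at $0$. Given $U^{(0)}=u$, the requirements are therefore independent, with probabilities $u_j^{k_j}/k_j!$. □

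## 3 Identification from consecutive periods

Let $L=1$. Lemma 2.2 identifies $C$ for $d=2$. For larger $d$ the argument fails, because a period has only two neighbours. We replace the monomials by functions that depend on the lower-dimensional marginals of $C$.

For $T\subset\{1,\dots,d\}$ write $x<_Ty$ if $x_j<y_j$ for all $j\in T$, and $x<y$ if this holds for all coordinates. Define operators on $L^2(C)$ by
$$V_Tf(y)=\int 1_{\{x<_Ty\}}f(x)\,dC(x).$$
Let $\mathcal H(C)$ be the closed linear span of the functions $V_{T_m}\cdots V_{T_1}1$, $m\ge0$. The next lemma also covers $d=1$. It uses the classical fact that a self-adjoint Volterra operator vanishes, see Gohberg and Krein [10].

**Lemma 3.1.** *If $y$ lies in the support of $C$, then $1_{\{\,\cdot\,<y\}}\in\mathcal H(C)$.*

*Proof.* Ties have probability zero. Expanding $\prod_{j\in T}(1-1_{\{x_j<y_j\}})$ therefore gives
$$V_T^*=\sum_{T'\subset T}(-1)^{|T'|}V_{T'}. \tag{3.1}$$
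Hence $\mathcal H(C)$ and its orthogonal complement $\mathcal K$ are invariant under all $V_T$ and $V_T^*$.

We show by induction on $|T|$ that $V_T=0$ on $\mathcal K$. For $T=\emptyset$ this holds because $1\in\mathcal H(C)$. For $T\ne\emptyset$, the induction hypothesis and (3.1) show that the restriction $B$ of $V_T$ to $\mathcal K$ satisfies $B^*=\pm B$. Thus $\|B\|^m=\|B^m\|$ in operator norm. The kernel of $V_T^m$ is at most the probability $1/(m-1)!$ that $m-1$ independent uniform variables are increasing. Letting $m\to\infty$ gives $B=0$.

For $f\in\mathcal K$ the function $y\mapsto\int1_{\{x<y\}}f(x)\,dC(x)$ thus vanishes $C$-a.e. It is continuous, so it vanishes on the support of $C$. □

Let $B(x,y)$ be the closed axis-parallel box with opposite corners $x$ and $y$. The following is a version for measures of a result of Bárány and Lehel [2].

**Lemma 3.2.** *There is $\beta_d>0$ such that every probability measure $\pi$ on $\mathbb R^d$ has support points $x,y$ with $\pi(B(x,y))\ge\beta_d$.*

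*Proof.* Every real sequence of length $m^2+1$ has a monotone subsequence of length $m+1$ (Erdős and Szekeres [9]). Sort $N=2^{2^{d-1}}+1$ points by the first coordinate and apply this $d-1$ times. Three points remain, one of which lies in the box spanned by the other two. For independent $Z_i\sim\pi$ a union bound gives $E\,\pi(B(Z_1,Z_2))\ge N^{-3}$. □

**Theorem 3.3.** *Let $L=1$ and let $d$ be arbitrary.*

*(1) Two copulas that give the same law to the signs for every $n$ are equal.*

*(2) There are estimators $\widehat C_n$ with $\sup_CE\sup_u|\widehat C_n(u)-C(u)|\to0$.*

*Proof.* (1) We use induction on $d$, the case $d=1$ being trivial. Let $C$ and $C'$ give the same laws. By the induction hypothesis their marginals satisfy $C_I=C'_I$ for every proper subset $I$ of the coordinates.

Split the coordinates into non-empty sets $I$ and $J$. For $T_1,\dots,T_a\subset I$ and $T_1',\dots,T_b'\subset J$ consider the observable event
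$$U^{(-a)}<_{T_1}U^{(-a+1)}<_{T_2}\cdots<_{T_a}U^{(0)},\qquad U^{(b)}<_{T'_1}U^{(b-1)}<_{T'_2}\cdots<_{T'_b}U^{(0)}.$$
Its probability is $\int f(u_I)g(u_J)\,dC(u)$, where $f=V_{T_a}\cdots V_{T_1}1$ is computed from $C_I$ and $g=V_{T'_b}\cdots V_{T'_1}1$ from $C_J$. The same $f$ and $g$ occur for $C'$. Put $\nu=C-C'$ and $\mu=C+C'$. Linearity and the Cauchy–Schwarz inequality yield
$$\int f(u_I)g(u_J)\,d\nu(u)=0,\qquad f\in\mathcal H(C_I),\quad g\in\mathcal H(C_J).$$

If $x,y$ lie in the support of $\mu$, then $x_I$ and $y_J$ lie in the supports of $C_I$ and $C_J$. By Lemma 3.1 the distribution function of $\nu$ vanishes at $(x_I,y_J)$. Taking the two points equal shows that it also vanishes at $x$ and at $y$. Since the split was arbitrary, it vanishes at all corners of $B(x,y)$. Hence
$$\nu(B(x,y))=0\quad\text{for all }x,y\text{ in the support of }\mu. \tag{3.2}$$

Suppose that $\nu\ne0$. Since $\nu$ has total mass zero, the set $G=\{d\nu/d\mu>\eta\}$ has positive $\mu$-measure for some $\eta\in(0,1)$. By martingale convergence there is a dyadic cube $Q$ with $\mu(Q\setminus G)<\frac12\eta\beta_d\,\mu(Q)$. Its boundary is $\mu$-null. Apply Lemma 3.2 to $\mu(\cdot\,|\,Q)$. As $|d\nu/d\mu|\le1$, the resulting box satisfies
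$$\nu(B(x,y))\ge\eta\beta_d\,\mu(Q)-2\mu(Q\setminus G)>0,$$
contrary to (3.2).

(2) Enumerate the events $E_i$ that concern finitely many signs, and put
$$\Delta(C,C')=\sum_i2^{-i}|P_C(E_i)-P_{C'}(E_i)|.$$
The copulas form a compact set in the supremum norm. Each $P_C(E_i)$ is continuous in $C$, because ties are null under every copula. By (1) and compactness, $\sup_u|C(u)-C'(u)|$ tends to zero uniformly as $\Delta(C,C')\to0$. Each $P_C(E_i)$ can be estimated consistently, uniformly in $C$. So it suffices to minimize, to within $1/n$, the corresponding distance to these estimates. □

## 4 Estimation methodology for a fixed window

In this section constants may depend on $L$, $d$ and $p$. The upper bound combines Lemma 2.2 with polynomial approximation. This technique is familiar from mixture models, and Poisson mixtures have the same rate, see Miao et al. [19].

**Lemma 4.1.** *Let $d\le2L$, $1\le s\le2$ and $c_0>0$. Suppose that for each $C\in\mathcal C$ there is $b\in[0,1]^d$ with*
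$$|C(u)-C(p)-b'(u-p)|\le c_0|u-p|^s,\qquad u\in[0,1]^d. \tag{4.1}$$
*Then $r_n(L,\mathcal C)\le c\,(\log\log n/\log n)^s$ for large $n$.*

*Proof.* For odd $K$ let $J_K(x)$ be the multiple of $(\sin(K\arcsin x)/x)^4$ with integral one over $[-1,1]$. This Jackson-type kernel is an even polynomial of degree $4K-4$, and $0\le J_K(x)\le c\min(K,K^{-3}x^{-4})$. With $Q_j(u)=\int_u^1J_K(t-p_j)\,dt$ we get
$$E\prod_jQ_j(U_j)=\int_{[0,1]^d}C(t)\prod_jJ_K(t_j-p_j)\,dt=C(p)+O(K^{-s}).$$
Indeed, the kernel has mass $O(K^{-3})$ outside a fixed cube centred at $p$, and on that cube the linear term in (4.1) cancels.

Each $Q_j$ has degree below $4K$ and is bounded by one on $[0,1]$. Expansion in Chebyshev polynomials shows that its coefficients have absolute sum at most $c^K$. By Lemma 2.2 the left-hand side can thus be estimated with mean absolute error at most
$$\big(c^K(4K)!\big)^d\,\lfloor n/(8KL+1)\rfloor^{-1/2}.$$
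This is $O(n^{-1/4})$ if $K$ is asymptotic to a small multiple of $\log n/\log\log n$. □

The law of the signs is not linear in $C$, so matching moments does not give a lower bound. We need a perturbation for which all terms of odd order cancel, exactly or nearly. For even $K\ge2$ put
$$h_K(u)=\sin K\theta,\qquad u=\tfrac12(1-\cos\theta),\quad 0\le\theta\le\pi .$$
Its primitive is
$$H_K(u)=\frac{\sin(K-1)\theta}{4(K-1)}-\frac{\sin(K+1)\theta}{4(K+1)}=-\frac{\cos K\theta\,\sin\theta}{2K}+O(K^{-2}). \tag{4.2}$$
In particular $H_K(0)=H_K(1)=0$ and $|H_K(\frac12)|\ge1/(2K)$.

**Lemma 4.2.** *Let $D\subset[0,1]^M$ be the set of sequences with a given pattern. Let $A\subset\{1,\dots,M\}$ have an odd number of elements, and put $I=\int_D\prod_{k\in A}h_K(u_k)\,du$.*

*(1) If $M<K/2$, then $I=0$, whatever the window.*

*(2) If $K=4L\kappa$ with $\kappa\in\mathbb N$, then $|I|\le\kappa^{-\kappa}$ for every $M$.*

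*Proof.* For integers $a,b$ let $\chi_{a,b}=\cos(aK+b)\theta$ if $a$ is even and $\chi_{a,b}=\sin(aK+b)\theta$ if $a$ is odd. We call $\chi_{a,b}$ an even or odd *wave* accordingly, and $|b|$ its *offset*. The labels $(a,b)$ are carried along formally. We have $1=\chi_{0,0}$, $h_K=\chi_{1,0}$ and, with suitable signs,
$$\chi_{a,b}\,\chi_{a',b'}=\tfrac12\big(\pm\chi_{a+a',b+b'}\pm\chi_{a-a',b-b'}\big). \tag{4.3}$$
Since $du=\frac12\sin\theta\,d\theta$, a wave with $|b|<K/2$ has, as a function of $u$, the primitive
$$\frac{\chi_{a,b-1}}{4(aK+b-1)}-\frac{\chi_{a,b+1}}{4(aK+b+1)}. \tag{4.4}$$
A denominator can vanish only for even $a$, and that summand is then omitted.

We integrate out $u_1,u_2,\dots$ in this order. When the later variables have the prescribed signs, $u_k$ ranges over an interval. Each end point is $0$, $1$ or one of $u_{k+1},\dots,u_{k+L}$, and the pattern determines which.

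A *term* is a constant times a product of waves, one for each remaining variable. In step $k$ we apply (4.4) to the wave in $u_k$, insert the end points and apply (4.3). A descendant of a term is specified by two or three binary choices: the label $b^*=b\pm1$, the end point and, if the end point is a variable, the summand in (4.3). The absolute value of the coefficient is multiplied by $\frac12$ for each choice, and further by $|aK+b^*|^{-1}\le1$.

The sum of the offsets starts at zero and grows by at most one per step. We stop expanding a term when this sum reaches $K/2$. Odd waves vanish at $u=0$ and $u=1$, so every non-zero term contains an odd number of odd waves. In particular no term survives step $M$. Hence $I$ is the sum of the integrals of the stopped terms. If $M<K/2$ there are none, which proves (1).

For (2), follow a stopped term through its last $K/4=L\kappa$ steps. After each of them the sum of the offsets is at least $L\kappa$. Divide these steps into $\kappa$ consecutive groups of $L$. The variables that remain after a group have received offsets only from steps of that group. So each group contains a step with $|b^*|\ge\kappa$. Since $|b^*|\le K/2$, this step has $|aK+b^*|\ge\kappa$.

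The coefficient of a stopped term is therefore at most $\kappa^{-\kappa}$ times its product of factors $\frac12$. These products sum to at most one over all stopped terms. Waves are bounded by one and the remaining domain has volume at most one, so (2) follows. □

The next lemma passes from about $\log n$ periods to the whole sample. It adapts the usual forgetting argument for hidden Markov models, see Cappé et al. [6].

**Lemma 4.3.** *There are $c,\gamma>0$, depending only on $L$, with the following property. If $P_n^\pm$ are the laws of the signs under two densities on $[0,1]^2$ with values in $[\frac14,4]$, then*
$$\|P_n^+-P_n^-\|\le cn\big(\|P_M^+-P_M^-\|+e^{-\gamma M}\big),\qquad L<M\le n .$$

*Proof.* Call the stretch $t-L,\dots,t+7L$ *good* if both coordinates rise $2L$ times, fall $2L$ times, rise $2L$ times and fall $2L$ times. Its probability is bounded below in terms of $L$. Put $t'=t+6L$. In a good stretch every observed comparison across $t$ follows from comparisons with $t$, and likewise for $t'$.

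Fix the signs of a good stretch. Let $\pi(x,y)$ be the probability of the given signs among $t,\dots,t'$ when $U^{(t)}=x$ and $U^{(t')}=y$. We claim that
$$\eta\,a(x)b(y)\le\pi(x,y)\le a(x)b(y) \tag{4.5}$$
for some functions $a,b$ and some $\eta=\eta(L)>0$. By the bounds on the density it suffices to treat one coordinate under Lebesgue measure.

Let $I$ and $J$ be the sets of periods that are forced above $t$ and above $t'$, respectively, by chains of comparisons within $[t,t']$. An upward chain cannot pass the falling run from the left or the second rising run from the right. So $I\subset(t,t+2L)$ and $J\subset(t+4L,t')$. The admissible volume is thus at most $(1-x)^{|I|}(1-y)^{|J|}$.

Conversely, place the values of $I$ in $(\frac{1+x}2,1)$, those of $J$ in $(\frac{1+y}2,1)$ and the other intermediate values in $(0,\frac12)$, each group in a fixed admissible order. All signs are then correct, because $I$ and $J$ are disjoint, closed upwards, and contain all intermediate periods compared with $t$ and $t'$, respectively. The volume obtained is at least $(1-x)^{|I|}(1-y)^{|J|}\,2^{-6L}/(6L)!$. This proves (4.5).

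Let $k>M$. Fix $\lfloor(M-1)/(8L+1)\rfloor$ disjoint stretches in the $M-1$ periods before $k$, and let $N$ of them be good. Condition either on all signs before $k$, or only on those among these $M-1$ periods. In both cases the joint density of the returns factorizes at the times $t,t'$ of the good stretches. The returns at these times, followed by the vector of the last $L$ returns, thus form a Markov chain. Its transition kernels are the same under both conditionings.

The kernel from $t$ to $t'$ is proportional to $\pi(x,y)$ times a function of $y$. By (4.5) it dominates $\eta$ times a probability measure that does not depend on $x$. It therefore contracts total variation by the factor $1-\eta$. So the two conditional laws of the new signs at time $k$ differ by at most $2(1-\eta)^N$. This holds under either density, and $E^+(1-\eta)^N\le ce^{-\gamma M}$.

Given only the last $M-1$ periods, the conditional laws under the two densities differ by at most $2\|P_M^+-P_M^-\|$ in $P^+$-mean. Hence
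$$\|P_k^+-P_k^-\|\le\|P_{k-1}^+-P_{k-1}^-\|+2\|P_M^+-P_M^-\|+ce^{-\gamma M},$$
and we sum over $k$. □

**Theorem 4.4.** *Fix $L\ge1$, $2\le d\le2L$ and $p\in(0,1)^d$. For large $n$,*
$$c^{-1}\,\frac{\log\log n}{\log n}\le r_n(L)\le c\,\frac{\log\log n}{\log n}.$$
*The lower bound holds for all $d\ge2$.*

*Proof.* Copulas are Lipschitz, so Lemma 4.1 applies with $s=1$ and $b=0$.

For the lower bound put $\zeta_j(u)=1_{\{u\le p_j\}}-p_j$, and let $C_\pm$ have the densities
$$1\pm\tfrac12h_K(u_1)\zeta_2(u_2),\qquad K=4L\kappa. \tag{4.6}$$
Only the first two coordinates carry information. Expand the product of $M$ such densities. The terms of even order cancel in the difference, so Lemma 4.2 (2) gives
$$\|P_M^+-P_M^-\|\le2(2L+2)^M\kappa^{-\kappa}.$$
Take $M=\lceil2\gamma^{-1}\log n\rceil$, and take $\kappa$ asymptotic to a large multiple of $\log n/\log\log n$. The right-hand side is then $O(n^{-2})$, and $\|P_n^+-P_n^-\|\to0$ by Lemma 4.3.

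The difference $C_+(p)-C_-(p)$ is a fixed positive multiple of $H_K(p_1)$. For every $x$, one of $|\cos x|$ and $|\cos2x|$ is at least $\frac12$. After doubling $\kappa$ if necessary, (4.2) therefore gives $|H_K(p_1)|\ge1/(cK)$. Now apply (2.1). □

## 5 Alternative estimation for long windows

For large $L$ we estimate the individual $U_j^{(k)}$. The idea is to carry the level of a return into the distant future along many paths, compare it with many more returns there, and average. Averaging over paths that rarely meet is used by Abbe et al. [1] for synchronization on grids, following Benjamini et al. [4]. Here the paths have to be built from the data.

We treat one coordinate and write $U_k$ for its values. Let $2\le L\le n/2$ and $k\le n/2$, and put
$$\ell=\lfloor L/2\rfloor,\qquad T=\min\big(\lceil\ell/4\rceil,\lfloor n/(2\ell)\rfloor\big).$$

**Algorithm 5.1.** *(1) Divide the $T\ell$ periods after $k$ into consecutive blocks $B_1,\dots,B_T$ of length $\ell$. Put $\Pi_t=\{U_s+i:\ s\in B_t,\ i\in\mathbb Z\}$ and*
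$$N_t(x)=\lfloor x\rfloor+\ell^{-1}\#\{s\in B_t:\ U_s\le x-\lfloor x\rfloor\}.$$

*(2) Draw $v$ uniformly from $[\frac14,\frac34]$. Given $v$, draw independent $\xi_t\in\{-1,1\}$ with $P(\xi_t=1)=v$.*

*(3) Set $X_0=U_k$. Let $X_t$ be the nearest point of $\Pi_t$ above $X_{t-1}$ if $\xi_t=1$, and below it if $\xi_t=-1$.*

*(4) Return $\widehat U_k=E_*\big[T^{-1}\sum_{t=1}^TN_t(X_{t-1})\big]$, where $E_*$ averages over step (2).*

Each $X_t$ has the form $U_s+i$. All comparisons within two consecutive blocks are observed, and so are those of $k$ with $B_1$. The pair $(s,i)$ and the value $N_{t+1}(X_t)$ can therefore be found from the signs. Thus $\widehat U_k$ is a function of the signs.

**Lemma 5.2.** *With an absolute constant $c$,*
$$E\big[(\widehat U_k-U_k)^2\,\big|\,U_k\big]\le\sigma^2:=c\Big(\frac{\log L}{L^2}+\frac1n\Big).$$

*Proof.* We condition on $U_k$ throughout. Given the earlier blocks and the $\xi$'s, the gap $G_t=|X_t-X_{t-1}|$ satisfies $P(G_t>a)=(1-a)^\ell$ for $0\le a\le1$. Under the same conditioning $N_t(X_{t-1})$ has mean $X_{t-1}$ and variance at most $1/(4\ell)$. Put $D_t=\xi_t(G_t-\frac1{\ell+1})$. Since $E_*\xi_t=0$,
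$$\widehat U_k-U_k=\frac1T\sum_{t=1}^TE_*[N_t(X_{t-1})-X_{t-1}]+\sum_{t=1}^T\Big(1-\frac tT\Big)E_*D_t .$$
Both sums consist of martingale differences with respect to the blocks. Let primes denote a second, independent run of steps (2) and (3) on the same data. Then $(E_*D_t)^2=E_*[D_tD'_t]$, and so
$$E(\widehat U_k-U_k)^2\le\frac1{2\ell T}+2\sum_{t=1}^TE[D_tD_t']. \tag{5.1}$$

Let $\delta_t$ be the distance of $X_t-X'_t$ from $\mathbb Z$. Condition on the earlier blocks and on both sequences of $\xi$'s. The event $\{G_t>a,\ G'_t>b\}$ says that two arcs of the circle $\mathbb R/\mathbb Z$ contain no point of block $t$. Its probability is at least $(1-a-b)_+^\ell$, with equality if $a+b\le\delta_{t-1}$. It is always at most $e^{-\ell(a+b)/2}$. We integrate over $a$ and $b$, using $\iint(1-a-b)_+^\ell\,da\,db=\frac1{(\ell+1)(\ell+2)}$, to bound the conditional covariance of $G_t$ and $G_t'$ in absolute value. This gives
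$$E[D_tD'_t]\le c\ell^{-3}+c\ell^{-2}Ee^{-\ell\delta_{t-1}/4}. \tag{5.2}$$

Now condition only on $v,v'$. Then
$$W_t:=\ell(X_t-X_t')=\mu t+Z_t,\qquad \mu=\frac{2\ell}{\ell+1}(v-v'),$$
where $|\mu|\le1$ and $Z$ is a martingale whose increments have bounded fourth moments. By Burkholder's inequality $EZ_t^2\le ct$ and $EZ_t^4\le ct^2$. For $t<T$ we have $|\mu t|\le\ell/4$. Hence $\ell\delta_t=|W_t|$ outside an event of probability at most $c/\ell$.

By symmetry let $\mu>0$. The convex function $\psi(y)=16e^{-|y|/4}+8\max(-y,0)$ has $\psi''(y)=e^{-|y|/4}$, and therefore
$$\psi(y+z)\ge\psi(y)+z\psi'(y)+\tfrac13e^{-|y|/4}\min(z^2,1).$$
Given the past, the two paths move in opposite directions with probability at least $\frac38$. Given this, $\ell G_t>\frac12$ with probability at least $\frac12$. So the increment of $W$ exceeds $\frac12$ in absolute value with conditional probability at least $\frac3{16}$. Taking expectations and summing, we obtain
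$$c^{-1}\sum_{t<T}Ee^{-|W_t|/4}\le E\psi(W_T)+\mu\sum_{t<T}E|\psi'(W_t)|. \tag{5.3}$$

Since $\max(-W_T,0)\le Z_T^2/(4\mu T)$, the first term on the right is at most $c/\mu$. Moreover,
$$E|\psi'(W_t)|\le4e^{-\mu t/8}+8P(|Z_t|>\mu t/2)\le4e^{-\mu t/8}+c\min(1,\mu^{-4}t^{-2}),$$
so the second term is also at most $c/\mu$. The sum on the left of (5.3) is thus at most $c\min(T,|v-v'|^{-1})$. Averaging over $v,v'$ gives $c\log(2T)$. By (5.1) and (5.2) the mean square error is at most $c\big((\ell T)^{-1}+\ell^{-2}\log(2T)\big)$, which implies the claim. □

**Theorem 5.3.** *Let $d\ge2$, $p\in(0,1)^d$, $n\ge4$ and $2\le L\le n$. With an absolute constant $c$ and a constant $c_p>0$ depending only on $p$,*
$$c_p\Big(\frac1{L\log n}+\frac1{\sqrt n}\Big)\le r_n(L)\le c\,d\,\Big(\frac{\sqrt{\log L}}L+\frac1{\sqrt n}\Big).$$
*The lower bound holds even if $U_2^{(k)},\dots,U_d^{(k)}$ are observed exactly.*

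*Proof.* For the upper bound we may shorten the window to at most $n/2$. Apply Algorithm 5.1 to each coordinate. Let $\widehat C$ be the proportion of $k\le n/2$ with $\widehat U_j^{(k)}\le p_j$ for all $j$. By Lemma 5.2, the probability that $\widehat U^{(k)}_j$ and $U_j^{(k)}$ fall on different sides of $p_j$ is at most
$$\int_0^1\min\big(1,\sigma^2(u-p_j)^{-2}\big)\,du\le4\sigma .$$
Hence $E|\widehat C-C(p)|\le4d\sigma+\lfloor n/2\rfloor^{-1/2}$.

For the lower bound $n^{-1/2}$, compare the densities $1$ and $1+\frac12n^{-1/2}\zeta_1(u_1)\zeta_2(u_2)$. The $\chi^2$-divergence between the laws of the full samples is at most $e^{1/4}-1<1$, so (2.1) applies.

For the other lower bound let $I$ be the interval with centre $p_1$ and length $\delta=\min(p_1,1-p_1)/L$. Let $m=\lceil\log_2n\rceil+1$ and $K=2m$. In (4.6) replace $h_K(u_1)$ by $h_K(\frac12+(u_1-p_1)/\delta)\,1_I(u_1)$. By (4.2) the two values $C_\pm(p)$ differ by at least a constant multiple of $\delta/K$.

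Reveal all coordinates except the first, the set of periods with $U_1^{(k)}\in I$, and the values $U_1^{(k)}$ outside this set. This information has the same law under both copulas. Split the set into clusters by cutting at every time gap larger than $L$. The signs are determined by the revealed information and the orderings within the clusters.

These orderings are conditionally independent. For a cluster with fewer than $m$ members, Lemma 4.2 (1) shows that the conditional law of the ordering is the same under both copulas. A larger cluster exists with probability at most $n(L\delta)^m\le n2^{-m}\le\frac12$. So the laws of the signs, even together with the revealed information, are at $L^1$ distance at most one. The two-point bound completes the proof. □

Thus $L\ge\sqrt{n\log n}$ is sufficient for the rate $n^{-1/2}$, and a window of order at least $\sqrt n/\log n$ is necessary.

## 6 Application to credit risk

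In the factor model of [16] any two obligors have an elliptical copula. This is the copula of
$$X=\big(Z_1,\ \rho Z_1+\sqrt{1-\rho^2}\,Z_2\big),$$
where $Z$ is rotation invariant and $R=|Z|>0$ a.s. We assume $|\rho|<1$. Kendall's tau is $\tau=\frac2\pi\arcsin\rho$, see Lindskog et al. [18]. If the tail of $R$ is regularly varying with index $\alpha>0$, then by Hult and Lindskog [14]
$$\lambda:=\lim_{q\downarrow0}\frac{C(q,q)}q=\frac{\int_{\pi(1-\tau)/4}^{\pi/2}\cos^\alpha t\,dt}{\int_0^{\pi/2}\cos^\alpha t\,dt}. \tag{6.1}$$
The right-hand side is continuous in $(\alpha,\tau)$ and strictly decreasing in $\alpha$, see [16], Lemma 3.1.

We first ask whether ellipticity removes the logarithmic rate. Fix $0\le\rho_0<1$, $0<\alpha_0\le1$ and $A_0\ge30$. Let $\mathcal E$ consist of the copulas above for which $|\rho|\le\rho_0$ and $Z$ has a density $g(|z|)$ with
$$A_0^{-1}e^{-r^2/2}\le g(r)\le A_0(1+r)^{-2-\alpha_0}. \tag{6.2}$$
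No smoothness of $g$ is assumed. Any given non-singular Gaussian or t-copula belongs to such a class.

**Theorem 6.1.** *Fix $L\ge1$ and $p=(q,q)$ with $0<q<\frac12$. For large $n$,*
$$c^{-1}(\log n)^{-3/2}\le r_n(L,\mathcal E)\le c\Big(\frac{\log\log n}{\log n}\Big)^{3/2}.$$
*The lower bound also holds in the subclass where $\rho=0$ and $R$ has a regularly varying tail with a given index $\alpha\ge\alpha_0$.*

*Proof.* For the upper bound we verify (4.1) with $s=\frac32$. Put $G(x,z)=\int_0^zg(\sqrt{x^2+t^2})\,dt$. The marginal density of $X$ is $2G(x,\infty)$. The joint distribution function $F$ is symmetric in its arguments, and
$$\partial_xF(x,y)=G(x,\infty)+G\big(x,(y-\rho x)/\sqrt{1-\rho^2}\big).$$

The function $G$ is even in $x$, and odd and $A_0$-Lipschitz in $z$. For $x,z\ge0$ it is the integral of $gk_x$ over $[0,\sqrt{x^2+z^2}]$, where $k_x(r)=r(r^2-x^2)^{-1/2}1_{\{r>x\}}$. Direct integration gives $\int_0^\infty|k_x-k_{x'}|\,dr=2|x^2-x'^2|^{1/2}$. Allowing also for the change in the upper limit, we get
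$$|G(x,z)-G(x',z)|\le3A_0|x^2-x'^2|^{1/2},\qquad 0\le z\le\infty .$$
So $\nabla F$ and the marginal density are Hölder continuous of order $\frac12$ on bounded sets, uniformly over $\mathcal E$. By (6.2), the quantiles at levels near $q$ are uniformly bounded, and the marginal density is uniformly bounded below there. Hence $\nabla C$ is uniformly Hölder continuous of order $\frac12$ near $p$, and Lemma 4.1 applies.

For the lower bound take $\rho=0$ and
$$g_\pm(r)=\frac{e^{-r^2/2}}{2\pi z_\pm}\Big(1\pm\tfrac12\cos(K\log r+\phi)\Big),$$
with normalizing constants $z_\pm$. We use that the signs do not change when all returns are multiplied by the same positive number.

For $M$ standard normal vectors in $\mathbb R^2$, their joint length $\varrho$ in $\mathbb R^{2M}$ is independent of their joint direction. Turning the ray of integration in Euler's integral by $\pi/3$ gives
$$|E\varrho^{it}|=|\Gamma(M+it/2)|/\Gamma(M)\le2^Me^{-|t|/2}.$$
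In particular $|z_\pm-1|\le e^{-K/2}$, and (6.2) holds for large $K$.

A product of an odd number of the cosines above, evaluated at the lengths of the individual vectors, is an average of terms $\varrho^{iKj}\omega$. Here $j$ is an odd integer and $\omega$ is a function of the direction with modulus one. Since the signs depend only on the direction,
$$\|z_+^MP_M^+-z_-^MP_M^-\|\le2\cdot3^Me^{-K/2}.$$
Take $M=\lceil2\gamma^{-1}\log n\rceil$ and let $K$ be a large multiple of $\log n$. Then $\|P^+_M-P^-_M\|=O(n^{-2})$. After both coordinates are mapped by the normal distribution function $\Phi$, Lemma 4.3 applies and gives $\|P_n^+-P_n^-\|\to0$.

It remains to separate the two copulas. For $x>0$ and given $R=r$, the event $\{X_1<-x\}$ has probability $\frac1\pi\arccos(x/r)1_{\{r>x\}}$. The event $\{X_1<-x,\ X_2<-x\}$ has probability $\frac1\pi(\arccos(x/r)-\frac\pi4)1_{\{r>\sqrt2x\}}$. We substitute $r=xe^s$ in the resulting oscillatory integrals.

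In the second integral the amplitude is smooth on its range, decays rapidly and vanishes at the left end point. Two integrations by parts give $O(K^{-2})$. In the first, the amplitude is a positive multiple of $\sqrt s\,e^{-s}$ plus a remainder to which the same argument applies. Also $\int_0^\infty\sqrt s\,e^{-s+iKs}ds=\Gamma(\frac32)(1-iK)^{-3/2}$. Therefore, locally uniformly in $x>0$ and uniformly in $\phi$,
$$P_\pm(X_1<-x)=\Phi(-x)\pm\beta(x)K^{-3/2}\cos\big(K\log x+\phi+\tfrac{3\pi}4\big)+O(K^{-2}),$$
$$P_\pm(X_1<-x,\ X_2<-x)=\Phi(-x)^2+O(K^{-2}),$$
with a continuous function $\beta>0$.

Let $\Phi(-x_0)=q$, and choose $\phi$ so that the cosine equals one at $x_0$. The two $q$-quantiles are $-x_0+O(K^{-3/2})$, so the cosine is $1+o(1)$ at the corresponding values of $x$. It follows that
$$C_\pm(q,q)=q^2\mp2q\beta(x_0)K^{-3/2}(1+o(1)),$$
and (2.1) gives the lower bound.

Finally, mix $g_\pm$ with a spherical t-density with $\alpha$ degrees of freedom, giving the latter weight $n^{-2}$. For large $n$ this preserves (6.2) and produces the tail index $\alpha$. It changes $P_n^\pm$ by $O(n^{-1})$ and the copulas by $O(n^{-2})$. □

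The value $q=\frac12$ has to be excluded, since $C(\frac12,\frac12)=(1+\tau)/4$ can be estimated at rate $n^{-1/2}$. We now turn to the two parameters calibrated in [16].

**Proposition 6.2.** *Let $L=1$ and let $C$ be a bivariate elliptical copula as above.*

*(1) The correlation $\rho$ can be estimated at rate $n^{-1/2}$.*

*(2) If $R$ has a regularly varying tail with index $\alpha>0$, then $\lambda$ and $\alpha$ can be estimated consistently.*

*(3) If $C$ is a t-copula whose parameter $\vartheta=(\rho,\alpha)$ lies in a given compact subset of $(-1,1)\times(0,\infty)$, then $\vartheta$ can be estimated at rate $n^{-1/2}$.*

*Proof.* (1) The products $S_1^{(k+1,k)}S_2^{(k+1,k)}$ are 1-dependent with mean $\tau$. With their average $\widehat\tau$, take $\widehat\rho=\sin(\pi\widehat\tau/2)$.

(2) Let $\varepsilon_n\to0$ be a positive upper bound for the risk in Theorem 3.3 (2), and put $q_n=\sqrt{\varepsilon_n}$. Then $\widehat C_n(q_n,q_n)/q_n\to\lambda$ in probability. Insert this and $\widehat\tau$ into (6.1). By continuity and strict monotonicity, the equation has a solution with probability tending to one, and the solution converges to $\alpha$.

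(3) By Lemma 2.2 each $m_{ij}(\vartheta)=\iint u^iv^jC_\vartheta(u,v)\,du\,dv$ can be estimated at rate $n^{-1/2}$. A minimum distance estimator inherits this rate if, for some $D$ and all $\vartheta,\vartheta'$ in the compact set,
$$\max_{i,j\le D}|m_{ij}(\vartheta)-m_{ij}(\vartheta')|\ge|\vartheta-\vartheta'|/D .$$

Suppose that no such $D$ exists. The function $C_\vartheta(u,v)$ is smooth in all variables on the open square. Its $\vartheta$-derivative is bounded by three times the $L^1$ norm of the $\vartheta$-derivative of the bivariate t-density, so we may differentiate $m_{ij}$ under the integral. By compactness and the density of polynomials, either two distinct parameters give the same copula, or some directional derivative of $C_\vartheta$ vanishes identically.

Both are impossible. The value $C_\vartheta(\frac12,\frac12)$ depends only on $\rho$ and has positive derivative. For fixed $\rho$, the copula density at $(\frac12,\frac12)$ equals
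$$\frac{\Gamma(\alpha/2)\,\Gamma(\alpha/2+1)}{\Gamma((\alpha+1)/2)^2\sqrt{1-\rho^2}},$$
and its $\alpha$-derivative is negative because the digamma function is strictly concave. □

## 7 Conclusions

We have studied i.i.d. returns with continuous marginals that are observed only through comparisons within a window of $L$ periods. The findings are as follows.

(1) Nothing is lost for identification. Consecutive ups and downs determine every copula in every dimension, and with it the tail index of a non-singular, regularly varying elliptical model.

(2) Much is lost for estimation when the window is fixed. For $d\le2L$ the minimax rate is $\log\log n/\log n$. In the elliptical class of Theorem 6.1 the exponent of the logarithm improves from $1$ to $3/2$. A t-copula with parameters in a compact set can still be estimated at rate $n^{-1/2}$.

(3) In a fixed dimension, the window needed for the rate $n^{-1/2}$ over all copulas is $\sqrt n$, up to logarithmic factors.

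(4) We have not determined the rate for a fixed window with $d>2L$, the exact logarithmic factors in Theorems 5.3 and 6.1, or the optimal rate for $\alpha$ outside parametric families.
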